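# Sharp Generalization Bounds for Neural Oscillators

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural oscillator is a second-order ordinary differential equation (ODE) with a neural vector field, followed by a multilayer perceptron (MLP). For width $w$, weight bound $B$, time length $T$ and $N$ samples, Huang, Zuev, Xia and Beer bounded its estimation error, at fixed depth, by a term of order $T(w^5B^2T/N)^{1/2}$. Here, for the same estimator and under weaker hypotheses, this term is reduced to $T\cdot w^4B^2T/N$, up to a factor $\ln N$. A matching lower bound is proved for every learning algorithm. Optimal total errors are then obtained for both target classes studied by those authors. For causal and uniformly continuous operators, least squares over neural oscillators is asymptotically within a factor $10/3$ of the minimax error. For incrementally stable Barron systems, training with a disturbance-robust loss gives the optimal rate $T/N$, without logarithms and with an estimation error independent of the widths. The earlier bound gives at best $T(T/N)^{1/7}$ for these systems.

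**Keywords:** Neural oscillator; PAC generalization bound; Minimax lower bound; Causal operator; Incremental stability

## 1. Introduction

Predicting the response of a dynamical system from its load history requires learning a mapping between temporal functions. Neural oscillators (Rusch and Mishra, 2021) represent such mappings by second-order ODEs. Lanthaler et al. (2023) proved their universality, and Huang et al. (2025) quantified their approximation errors.

Generalization bounds of order $N^{-1/2}$ are known for continuous-time recurrent networks (Hanson et al., 2021) and neural ODEs (Marion, 2023). The closest work is Huang et al. (2026), which proves probably approximately correct (PAC) bounds of this order for neural oscillators and raises the question of lower bounds. In discrete time, Koiran and Sontag (1998) showed that the VC dimension of recurrent networks can grow linearly with the sequence length, and Fathollah Pour and Ashtiani (2023) showed that internal noise makes the sample complexity logarithmic in that length. These results do not give the dependence on the weight bound for an ODE whose entire response is observed. For general Lipschitz functionals and operators, logarithmic rates were studied by Meister (2016), Kovachki et al. (2024), Adcock et al. (2025) and Liu (2026). Those works do not treat trained neural oscillators.

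This study sharpens both theorems of Huang et al. (2026) and supplies lower bounds. Section 2 gives the architecture, the assumptions and an informal account of the results. Section 3 states four theorems with their supporting lemmas, and Section 4 concludes. All proofs are in Appendix A.

**Notations:** $|\cdot|$ is the maximum norm of a vector, and Lipschitz constants and distances refer to it. The norms $|\cdot|_1$ and $|\cdot|_2$ are the usual ones. For temporal functions, $\|u\|_\infty=\sup_t|u(t)|$ and $\|u\|_{L^2}^2=\int_0^T|u(t)|_2^2\,dt$. The ReLU is $\sigma(s)=\max(s,0)$, the ramp is $\psi(s)=\sigma(s)-\sigma(s-1)$, and $\mathrm{clip}_a$ truncates each coordinate to $[-a,a]$. The letters $c,C$ denote positive absolute constants, and $C_d\ge1$ depends only on $d$. Their values may change between occurrences.

## 2. Neural Oscillator

A neural oscillator $F$ maps $u\in C([0,T];\mathbb R^p)$ to $F[u]\in C([0,T];\mathbb R^q)$ through

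$$
x''=\Gamma(x,x',u),\qquad x(0)=x'(0)=0,\qquad F[u](t)=\mathrm{clip}_1\,\Pi\big(x(t),u(0),t\big). \tag{1}
$$

Here $x(t)\in\mathbb R^r$, $\Gamma$ is a ReLU MLP with one hidden layer of width $w_\Gamma$, and $\Pi$ is a ReLU MLP with $h_\Pi\ge2$ affine layers.

**Assumption 1:** $T\ge1$, and $\mu$ is a Borel probability measure on a compact set $K$ of inputs with $\|u\|_\infty\le B_K$, where $B_K\ge1$. The target $\Phi$ is continuous, and $\|\Phi[u]\|_\infty\le1$ on $K$. The data are $(u_i,\Phi[u_i])$, $1\le i\le N$, with $u_i$ drawn independently from $\mu$.

**Assumption 2:** $\mathcal F$ is a set of neural oscillators with a common architecture, which may fix some weights of $\Pi$ at zero. The numbers of remaining weights and biases in the two MLPs are $P_\Gamma$ and $P_\Pi$. All layers, including input and output layers, have width at most $w$. The parameters of $\Gamma$ and $\Pi$ are bounded in absolute value by $B\ge1$ and $\tilde B\ge1$, respectively.

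The generalization error and the least-squares estimator are

$$
\ell(F)=\int_K\|F[u]-\Phi[u]\|_{L^2}^2\,d\mu(u),\qquad \hat F\in\arg\min_{F\in\mathcal F}\frac1N\sum_{i=1}^N\|F[u_i]-\Phi[u_i]\|_{L^2}^2. \tag{2}
$$

The setting of Huang et al. (2026) is a special case after all outputs are divided by their constant $B_{\rm loss}$. Clipping is then inactive, and the original units are restored by multiplying each loss by $B_{\rm loss}^2$. Their two target classes are covered by the next two assumptions.

**Assumption 3:** $K$ consists of all $L_K$-Lipschitz inputs bounded by $B_K$, with $L_K>0$. The operator $\Phi$ is causal, its outputs are $D_\Phi$-Lipschitz in time with $D_\Phi>0$, and
$$\|\Phi[u]-\Phi[\tilde u]\|_\infty\le\phi(\|u-\tilde u\|_\infty).$$
The modulus $\phi\not\equiv0$ is continuous, concave and nondecreasing, with $\phi(0)=0$.

**Assumption 4:** $\Phi[u]=h(\hat x)$, where $\hat x''=g(\hat x,\hat x',u)$, $\hat x(0)=\hat x'(0)=0$, and $g$ is Lipschitz. There are $R\ge B_K$, $V\ge1$, $\alpha>0$ and a closed box $\Omega\subset[-R,R]^{2r}$ with the following properties.

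1. For $u\in K$, the state $z=(\hat x,\hat x')$ stays in $\Omega$ at distance at least $\alpha$ from its boundary.
2. Two solutions with the same input $u\in K$ that lie in $\Omega$ at time $s$ satisfy $|z(t)-\tilde z(t)|\le\beta(|z(s)-\tilde z(s)|_2,t-s)$ for $t\ge s$. Here $\beta(0,\cdot)=0$, $\beta$ is nondecreasing in its first argument and nonincreasing in its second, and $B_\beta=\int_0^\infty\partial_1\beta(0^+,\tau)\,d\tau<\infty$.
3. On the cube of radius $R$, each component $f$ of $g$ and $h$ has a Barron representation
$$f(z)=f(0)+\mathrm{Re}\int(e^{\mathrm i\omega\cdot z}-1)\,d\nu(\omega),\qquad |f(0)|+R\int|\omega|_1\,d|\nu|\le V.$$

For $\tilde B=B$, fixed $B_K$ and fixed confidence, Theorems 1 and 2 of Huang et al. (2026) have the form

$$
\ell(\hat F)\le T\varepsilon_{\rm app}^2+O\!\left(qT\,w^{3/2}h_\Pi\sqrt{\frac{w^2B^2T+h_\Pi\ln(wB)}{N}}\right), \tag{3}
$$

where $\varepsilon_{\rm app}$ is a uniform approximation error with $\inf_{\mathcal F}\ell\le T\varepsilon_{\rm app}^2$.

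**Informal Statement of Theorems 1 and 2:** *At fixed depth, the worst-case estimation error is $qT\min\{1,w^4B^2T/N\}$, up to a factor of order at most $\ln N$.*

**Informal Statement of Theorem 3:** *Under Assumption 3, least squares asymptotically achieves the error $\frac q4\int_0^T\phi^2(2pL_Kt/\log_2N)\,dt$. No algorithm can guarantee less than $3/10$ of this quantity.*

**Informal Statement of Theorem 4:** *Under Assumption 4, every sufficiently wide neural oscillator trained with norm constraints and a robust loss achieves the error $O(T/N)$, and this rate is optimal.*

## 3. Sharp Generalization Bounds of the Neural Oscillator

Lemmas 1 and 2 bound the capacity of the oscillator class from above and below, which yields Theorems 1 and 2. Lemma 3 is the approximation result behind Theorem 3. Lemmas 4 and 5 lead to Theorem 4. Define

$$
\mathcal C=P_\Gamma\big[rw_\Gamma B^2T+h_\Pi\ln(w\tilde B)+\ln(B_KN)\big]+P_\Pi h_\Pi\ln(2P_\Pi)\ln(2N). \tag{4}
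$$

**Lemma 1:** *Under Assumptions 1 and 2, let $f_F(u)=\|F[u]-\Phi[u]\|_{L^2}^2/(4qT)\in[0,1]$. For every finitely supported probability measure $Q$ on $K$, the class $\{f_F:F\in\mathcal F\}$ splits into at most $\exp(C\mathcal C)$ sets of $L^1(Q)$-diameter at most $1/N$.*

**Theorem 1:** *Under Assumptions 1 and 2, let $\eta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every estimator in Eq. (2) satisfies*

$$
\ell(\hat F)\le(1+\eta)\inf_{F\in\mathcal F}\ell(F)+\frac{CqT}{\eta N}\Big(\mathcal C+\ln\frac1\delta\Big). \tag{5}
$$

For the lower bound, let $\mathcal F_w$ contain all fully connected oscillators with $r=\lfloor w/4\rfloor$, hidden widths $w$, a given depth $h_\Pi\ge2$, and parameter bounds $B,\tilde B\ge1$.

**Lemma 2:** *There is an absolute constant $w_0$ such that the following holds for $w\ge\max(w_0,2p,q)$ and $T\ge1$. There are $M\ge\max(2,cw^4B^2T)$ constant inputs $u^1,\dots,u^M$ with values in $[0,1]^p$ such that, for every $\xi\in\{0,1\}^M$, some $F_\xi\in\mathcal F_w$ satisfies*

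$$
F_\xi[u^i](t)=\xi_i\,\sigma(t/T-3/4)\,(1,\dots,1)^\top\qquad(1\le i\le M,\ 0\le t\le T). \tag{6}
$$

Since Eq. (6) is exact, a complete noiseless response reveals only one bit of $\xi$.

**Theorem 2:** *Under the conditions of Lemma 2, for every $N$ there is a measure $\mu$ on constant inputs such that every learning algorithm, with output $\tilde F$, has a target $\Phi\in\mathcal F_w$ for which*

$$
\mathbb E\,\ell(\tilde F)\ge c\,qT\min\{1,\;w^4B^2T/N\}. \tag{7}
$$

*For the single target $\Phi=0$, some choice of least-squares minimizer over $\mathcal F_w$ also satisfies Eq. (7).*

**Remark 1:** For fixed $h_\Pi$ and $B_K$, and $\tilde B=B$, Eq. (4) gives $\mathcal C=O(w^4B^2T+w^2\ln w\ln(2N))$. Also $\ell\le4qT$ always. Theorems 1 and 2 therefore match up to a constant when $\ln(2N)\le w^2B^2T/\ln w$, and up to $O(\ln(2N))$ otherwise. Compared with Eq. (3), the square root is removed, $w^5$ becomes $w^4$, and the depth no longer multiplies the term containing $B^2T$. The exponents of $w$, $B$, $T$ and $N$ cannot be improved.

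For causal operators, the limits below are taken with $p,q,T,B_K,L_K,D_\Phi,\phi$ fixed, and they are uniform in $\Phi$ and $\mu$.

**Lemma 3:** *For each $n\ge2$, there is an architecture with a sparsely connected readout such that $r,w_\Gamma,h_\Pi,B,\tilde B\le n^{O(1)}$ and $w,P_\Pi\le2^{pn}n^{O(1)}$, with the following property. Put $\Delta=T/n^3$. For every $\Phi$ satisfying Assumptions 1 and 3, some oscillator $F$ of this architecture satisfies*

$$
|F[u](t)-\Phi[u](t)|\le\tfrac12\phi\big(2L_Kt/n+32L_K\Delta\big)+2D_\Phi\Delta\qquad(u\in K,\ 3\Delta\le t\le T). \tag{8}
$$

**Theorem 3:** *Under Assumptions 1 and 3, let*
$$\mathcal R_N=\frac q4\int_0^T\phi^2\Big(\frac{2pL_Kt}{\log_2N}\Big)\,dt.$$
*There are oscillator classes, depending on $N$ but not on $\phi$ or $D_\Phi$, for which least squares satisfies $\ell(\hat F)\le(1+o(1))\mathcal R_N$ with probability at least $1-1/N$, and also in expectation. Conversely, every learning algorithm satisfies*
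$$\sup_{\Phi,\mu}\mathbb E\,\ell(\tilde F)\ge\big(\tfrac3{10}-o(1)\big)\mathcal R_N.$$

**Remark 2:** In Theorem 1 of Huang et al. (2026), the modulus is evaluated at a quantity of order $(\ln M_\Gamma)^2/M_\Gamma$, where $M_\Gamma$ counts the oscillator frequencies. That bound tends to zero only if the depth exceeds $M_\Gamma^{5pM_\Gamma}$ while remaining below $\sqrt N$. The argument of the modulus is thus at least of order $(\ln\ln N)^3/\ln N$. Theorem 3 removes the factor $(\ln\ln N)^3$ and determines the leading constant within $10/3$.

The zero target satisfies Assumption 4. By Theorem 2, stability of the target alone therefore does not protect least squares from an error of order $T^2/N$. The training problem is now modified to avoid this.

Let $d=2r+p$. Let $\mathcal A_m$ be the set of functions

$$
f(z)=a_0+\sum_{k=1}^ma_k\psi(\omega_k\cdot z+b_k),\qquad\sum_{k=0}^m|a_k|\le3V, \tag{9}
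$$

that are $2V/R$-Lipschitz on $[-R,R]^d$. Let $\mathcal G_m$ consist of the oscillators for which every component of $\Gamma$ and $\Pi$ belongs to $\mathcal A_m$, with $\Pi$ depending on $x$ only. Both MLPs have one hidden layer, of widths $2rm$ and $2qm$.

**Lemma 4:** *(a) Every $f$ in part 3 of Assumption 4 is within $CV\sqrt{d/m}$, uniformly on the cube, of a member of $\mathcal A_m$ that depends on the same variables.*

*(b) For $0<\varepsilon\le1$, the set $\bigcup_m\mathcal A_m$ splits into at most $\exp[Cd^2k(\varepsilon)\ln(2/\varepsilon)]$ sets of uniform diameter at most $16V\varepsilon$ on the cube, where*
$$k(\varepsilon)=\min\{Cd\,\varepsilon^{-2},\;C_d\,\varepsilon^{-2d/(d+1)}\ln^2(2/\varepsilon)\}.$$

For a continuous disturbance force $\mathbf e$, let $x_{\mathbf e}''=\Gamma(x_{\mathbf e},x_{\mathbf e}',u)+\mathbf e$ with zero initial state. Put
$$E_{\mathbf e}=\frac{\|\mathrm{clip}_1\Pi(x_{\mathbf e})-\Phi[u]\|_{L^2}}{2\sqrt{qT}}$$
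if the state stays in $(-R,R)^{2r}$, and put $E_{\mathbf e}=1$ otherwise. For $\lambda\ge1$, the robust residual and robust empirical loss are

$$
\varrho_F(u)=\sup_{\mathbf e}\big(E_{\mathbf e}-\lambda\|\mathbf e\|_\infty\big)\in[0,1],\qquad\tilde\ell_N(F)=\frac{4qT}N\sum_{i=1}^N\varrho_F(u_i)^2. \tag{10}
$$

This loss depends only on the model and the training pairs. It adapts the idea of the all-layer margin of Wei and Ma (2020) to ODE trajectories.

**Lemma 5:** *(a) If two pairs of Lipschitz maps $(\Gamma,\Pi)$ differ by at most $\varepsilon$ on the cube, their robust residuals differ by at most $2\lambda\varepsilon$ on $K$. Each residual is continuous in $u$.*

*(b) Under Assumption 4, the pair $(g,h)$ has robust residual zero whenever*
$$\lambda\ge\lambda_*=\max\{1,\;\sqrt rB_\beta/\alpha,\;\sqrt rB_\beta V/R\}.$$

**Theorem 4:** *Under Assumption 1, fix $R\ge B_K$, $V,\lambda\ge1$ and $\delta\in(0,1)$. Put*
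$$\mathcal D=(r+q)\lambda^2V^2\min\{C_d,\;d^3\ln^2(2\lambda VN)\}+\ln(1/\delta).$$

*(a) With probability at least $1-\delta$, simultaneously for all $m$ and all $F\in\mathcal G_m$,*
$$\ell(F)\le43\,\tilde\ell_N(F)+CqT\,\mathcal D/N. \tag{11}$$

*(b) Suppose also that Assumption 4 holds and $\lambda\ge\lambda_*$. On the same event, every $\hat F$ that minimizes $\tilde\ell_N$ over $\mathcal G_m$ to within $qT/N$ satisfies*
$$\ell(\hat F)\le CqT\Big(\frac{\lambda^2V^2d}{m}+\frac{\mathcal D}{N}\Big). \tag{12}$$

*(c) There are two systems satisfying Assumption 4, with constants independent of $T$, and for each $N$ a measure $\mu$, such that every learning algorithm has $\mathbb E\,\ell\ge cT/N$ on one of them.*

**Remark 3:** For stable systems, the approximation term in Eq. (3) is of order $T/w$. Optimizing $w$ gives $T(T/N)^{1/7}$, even if $B$ is treated as a constant. Eq. (12) gives $O(T/N)$ for every $m\ge N$. The number of trajectories needed for a given error per unit time is thus independent of $T$, provided the constants in Assumption 4 are. The second entry of the minimum in $\mathcal D$ makes the dependence on the dimension polynomial, at the cost of a squared logarithm.

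**Corollary 1:** *Let $\Psi$ map responses to $\mathbb R^s$ with $|\Psi(v)-\Psi(\tilde v)|_2\le L_\Psi\|v-\tilde v\|_{L^2}$. The squared Wasserstein-1 and Wasserstein-2 distances between the laws of $\Psi(\Phi[u])$ and $\Psi(\hat F[u])$ obey the upper bounds of Theorems 1, 3 and 4, multiplied by $L_\Psi^2$.*

## 4. Conclusions

At fixed depth, the worst-case estimation error of bounded-weight neural oscillators has been determined in the width, weight bound, time length and sample size, up to at most one logarithm. Neural oscillators also attain the minimax rates for causal operators and for stable Barron systems.

The lower bounds use worst-case input distributions, and the dependence on the readout depth is not claimed to be optimal. Theorem 4 uses a different loss from ordinary least squares. The results are statistical and do not provide an efficient method for minimizing either loss.

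## Appendix A. Proofs of the Results in Section 3

The following published results are used, with $\mu_N$ denoting the empirical measure.

- **(F1)** (Pollard's inequality; Haussler, 1992.) Consider a class of $[0,1]$-valued measurable functions that is separable in the uniform norm. Let $\mathcal N(\varepsilon)$ bound its $L^1(Q)$-covering numbers for all finitely supported $Q$. For $a\in(0,1)$ and $\nu>0$, the probability that some $f$ has $|\mu_Nf-\mu f|>a(\nu+\mu f+\mu_Nf)$ is at most $4\mathcal N(a\nu/8)\exp(-a^2\nu N/16)$.
- **(F2)** (Haussler, 1992.) A $[-1,1]$-valued class of pseudodimension at most $k\ge1$ has $L^1(Q)$-covering number at most $(C/\varepsilon)^{2k}$, for every probability measure $Q$ and every $\varepsilon\le1$.
- **(F3)** (Bartlett et al., 2019.) ReLU networks on a fixed acyclic graph with $P\ge2$ parameters and $L$ layers have VC dimension at most $CPL\ln P$.
- **(F4)** (Dudley, 1978.) On a class of events of VC dimension at most $k\ge1$, the expected maximal deviation of the frequencies in $m$ independent samples from the probabilities is at most $C\sqrt{k/m}$.
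- **(F5)** (Matoušek et al., 1993.) Suppose a finite set system has $O_d(n^d)$ traces on any $n$ points, where $d\ge2$. Then any probability distribution on its ground set is approximated within $\varepsilon$, on all sets of the system, by a multiset of size at most $C_d\varepsilon^{-2d/(d+1)}\ln^2(2/\varepsilon)$. The weighted case follows from the uniform case by repeating points.
- **(F6)** (Leshno et al., 1993.) One-hidden-layer ReLU networks are uniformly dense in the continuous functions on a compact box.

### A.1. Proof of Lemma 1

**Proof:** The vector field $(x,x')\mapsto(x',\Gamma)$ has Lipschitz constant at most $L=1+2rw_\Gamma B^2$, and $|\Gamma(0,0,u)|\le3w^2B^2B_K$. By Grönwall's inequality, all states are bounded by $Z=3w^2B^2B_Ke^{LT}$.

On these states, the preactivations of $\Gamma$ are at most $2wBZ$. Changing each parameter of $\Gamma$ by at most $\varsigma$ changes them by at most $2wZ\varsigma$, and hence changes $\Gamma$ by at most $5w^2BZ\varsigma$. Every $\Pi$ is $(w\tilde B)^{h_\Pi}$-Lipschitz. By Grönwall's inequality again, the output changes by at most
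$$5(w\tilde B)^{h_\Pi}w^2BZe^{LT}\varsigma.$$
Choose $\varsigma$ to make this $1/(4N)$. The parameters of $\Gamma$ then have a $\varsigma$-net of size at most $(3B/\varsigma)^{P_\Gamma}$, whose logarithm is at most $C$ times the first term of Eq. (4).

The readout is covered without rounding its parameters. The class $(z,j)\mapsto\Pi_j(z)$ has pseudodimension at most $CP_\Pi h_\Pi\ln(2P_\Pi)$. To see this, apply (F3) to the network $(z,y)\mapsto\sum_j\sigma(\Pi_j(z)-y_j)$. For the finitely many readouts that witness a shattering, taking all but one $y_j$ large isolates any chosen output. Clipping is monotone and does not increase the pseudodimension.

For each $\Gamma$ in the net, apply (F2) with radius $1/(4N)$ to the law of $((x(t),u(0),t),j)$, where $u\sim Q$ and $t,j$ are independent and uniform. Since
$$|f_F(u)-f_{\tilde F}(u)|\le\frac1{qT}\sum_{j=1}^q\int_0^T|F_j[u](t)-\tilde F_j[u](t)|\,dt,$$
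the two covers together give at most $\exp(C\mathcal C)$ balls of radius $1/(2N)$. ∎

### A.2. Proof of Theorem 1

**Proof:** Let $\mathcal N=\exp(C\mathcal C)$ be as in Lemma 1. Take $a=\eta/8$ and $\nu=16\ln(4\mathcal N/\delta)/(a^2N)$, so that $a\nu/8\ge1/N$. By (F1), with probability at least $1-\delta$, the numbers $\mu f_F+\nu/2$ and $\mu_Nf_F+\nu/2$ are within a factor $(1+a)/(1-a)$ of each other for all $F$. Since $\mu_Nf_{\hat F}\le\mu_Nf_F$,
$$\mu f_{\hat F}+\frac\nu2\le\Big(\frac{1+a}{1-a}\Big)^2\Big(\mu f_F+\frac\nu2\Big)\le(1+\eta)\Big(\mu f_F+\frac\nu2\Big).$$
Thus $\mu f_{\hat F}\le(1+\eta)\mu f_F+\eta\nu/2$. Multiplying by $4qT$ gives Eq. (5). ∎

### A.3. Proof of Lemma 2

**Proof:** The construction stores many bits in each of about $w^2$ weights and reads them at a speed of about $w^2B^2$. It combines the bit-extraction idea of Bartlett et al. (1998) with the two-phase clock of Branicky (1995).

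Put
$$m=\lfloor w/C_1\rfloor,\qquad n=\lfloor m^2B^2T/C_2\rfloor,\qquad\Lambda=8\pi n/T,$$
where the absolute constants $C_1,C_2$ are fixed in Step 6. For large $w_0$, $n\ge2B$. The $M=m^2n$ inputs have first coordinate
$$u=\frac km+\frac1{2m}\Big(\frac lm+\frac1{2m}\frac jn\Big),\qquad0\le k,l<m,\quad0\le j<n,$$
and all other coordinates zero. A first-order system with zero initial state is built first.

*Step 1: Table lookup.* Let $\Theta\in[-1,1]^{m\times m}$, and put $\Theta_{-1,l}=0$. The staircase
$$S(u)=2\sum_{i=1}^{m-1}\Big[\sigma\Big(u-\frac{i-1/2}m\Big)-\sigma\Big(u-\frac im\Big)\Big]$$
equals $k/m$ on $[k/m,(k+1/2)/m]$. Two applications of $u\mapsto(S(u),2m(u-S(u)))$ therefore recover $k/m$, $l/m$ and $j/n$. With $H(s)=\sigma(s+1/m)-2\sigma(s)+\sigma(s-1/m)$, define
$$z_i=\frac14\sum_{l'=0}^{m-1}(\Theta_{il'}-\Theta_{i-1,l'})H\Big(\frac{l-l'}m\Big)=\frac{\Theta_{il}-\Theta_{i-1,l}}{4m}.$$
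Since $|z_i|\le1/(2m)$,
$$4m\sum_{i=0}^{m-1}\Big[\sigma\Big(z_i+\frac{k-i+1/2}m\Big)-\sigma\Big(\frac{k-i+1/2}m\Big)\Big]=4m\sum_{i\le k}z_i=\Theta_{kl}.$$
Multiplication by $m$ is performed by making $m$ copies and adding them. Values are carried forward by $s=\sigma(s)-\sigma(-s)$. Hence $u\mapsto(\Theta_{kl},j/n)$ is a composition $A_D\circ\dots\circ A_1$ of one-hidden-layer ReLU maps, with $D$ an absolute constant, all widths $O(m)$, and all coefficients $O(1)$.

*Step 2: Slow variables.* Put $\bar t=t/T$, $y_0=u$ and $y_i(t)=\bar t^{\,i}(A_i\circ\dots\circ A_1)(u)$. By the homogeneity of $\sigma$, the derivative $y_i'$ equals $i/T$ times the value of $A_i$ at $y_{i-1}$, computed with all biases multiplied by $\bar t^{\,i-1}$. Also $(\bar t^{\,i})'=(i/T)\bar t^{\,i-1}$.

These equations form a one-hidden-layer ReLU system of size $O(m)$. Each level depends only on the preceding one, so rescaling successive levels by absolute constants makes all coefficients at most one in absolute value. Up to these constant factors, the system provides the four signals
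$$\theta=\bar t^{\,D}\Theta_{kl},\qquad\bar t^{\,D}j/n,\qquad\bar t^{\,D},\qquad\bar t^{\,D+1}.$$

*Step 3: Fast variables.* A dot denotes differentiation in $s=\Lambda t$. A *period* is an interval of $s$ between consecutive multiples of $2\pi$. The times $\tau_j=T/4+jT/(4n)$ are endpoints of periods. The clock $\dot c_1=1-c_2$, $\dot c_2=c_1$ gives $c_1=\sin s$.

For each of $\tau=\tau_0$ and $\tau=\tau_j$, introduce a timer $\zeta$ and a flag $f$ by
$$\dot\zeta=(D+2)\bar t^{\,D+1}-(D+1)\bar t^{\,D}\tau/T,\qquad\dot f=\kappa\big[\psi(4^{D+1}\kappa\zeta)-f\big],$$
where $\kappa\ge1$ is chosen below. Then $\zeta=\Lambda\bar t^{\,D+1}(t-\tau)$ and $0\le f\le1$. The flag vanishes up to time $\tau$, and afterwards
$$1-f\le\min\{1,e^{1-\kappa(s-\Lambda\tau)}\}. \tag{A.1}$$
So $f$ differs from the step $\mathbf 1\{t>\tau\}$ by at most $2/\kappa$ in $L^1(ds)$. Call the two flags $f_1$ and $f_2$, and define
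$$G=\mathrm{clip}_4\big[4\cdot8^D(1-f_1)\theta+(f_1-f_2)(8-4|a|)+4f_2a\big],$$
$$U=\big(3\sigma(-c_1)(b-a),\;3\sigma(c_1)(G-b)\big).$$
The function $U$ has an absolute Lipschitz constant $L_0$ on the box $|a|,|b|\le6$, $|c_1|,|\theta|\le1$, $0\le f_1,f_2\le1$. Choose absolute constants $\varepsilon_0,\kappa$ with
$$(2\pi\varepsilon_0+4L_0/\kappa)e^{2\pi L_0}\le1/4.$$
By (F6), fix a one-hidden-layer ReLU network $\tilde U$ within $\varepsilon_0$ of $U$ on this box. The last three equations are
$$(\dot a,\dot b)=\tilde U,\qquad\dot o=\sigma\big(-a-6(1-f_2)\big).$$

*Step 4: One period.* Suppose $|a|,|b|\le5$ at the start of a period. Consider the reference solution that starts at the same point, uses $U$, and replaces the flags by steps.

In the first half of the period, its $a$ is constant and its $b$ moves to $e^{-6}b+(1-e^{-6})\bar G$, where $\bar G\in[-4,4]$ is a weighted average of $G$ over that half. In the second half, $b$ is constant and $a$ moves monotonically towards it, reducing the gap by the factor $e^{-6}$. Both coordinates stay in $[-5,5]$ and end within $19e^{-6}<1/20$ of $\bar G$.

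By Grönwall's inequality, the true solution stays within $1/4$ of the reference solution. It therefore remains in $[-6,6]^2$, and both coordinates end within $1/2$ of $\bar G$. By induction, these conclusions hold in every period.

*Step 5: Choice of the table.* Up to time $\tau_j$, the flag $f_2$ is exactly zero. The values $a_j(\vartheta)=a(\tau_j)$ therefore lie on a single trajectory, which depends only on $\vartheta=\Theta_{kl}$, and does so continuously.

For $\vartheta=\pm1$, the reference value of $G$ is $\pm4$ on $[T/8,T/4]$. This interval contains the period ending at $\tau_0$. Step 4 gives
$$a_0([-1,1])\supset[-3,3],\qquad|a_{j+1}-\mathrm{clip}_4(8-4|a_j|)|\le1/2.$$
Suppose $a_j(I)\supset[-3,3]$ for a compact interval $I$. For either sign, continuity gives a compact subinterval $I'$ with $a_j(I')=\pm[1,3]$. The function $8-4|a|$ takes the values $4$ and $-4$ at the endpoints of this range, so $a_{j+1}(I')\supset[-3,3]$. By induction, $\Theta_{kl}$ can be chosen so that, for all $j$, $a_j\ge1$ if $\xi_{klj}=1$ and $a_j\le-1$ otherwise.

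After $\tau_j$, the reference value of $G$ is $\mathrm{clip}_4(4a)$. By Step 4, $a$ keeps its sign, and $|a|\ge3$ after one further period. In particular, this holds on $[T/2,T]$, where Eq. (A.1) also gives $f_2\ge2/3$.

Before $\tau_j$, $\dot o=0$ because $|a|\le6$. If $\xi_{klj}=1$, then $o\equiv0$. If $\xi_{klj}=0$, then $o\ge0$ everywhere and $\dot o\ge1$ on $[T/2,T]$. In the latter case,
$$X(t):=\frac1B\int_0^to\,dt'\ge\frac{\Lambda T^2}{32B}\ge\frac14\qquad(t\ge3T/4).$$
In both cases, $\sigma(t/T-3/4-X(t))=\xi_{klj}\,\sigma(t/T-3/4)$.

*Step 6: Realization with bounded weights.* The right-hand side of the nine fast equations is a fixed one-hidden-layer ReLU network in the fast variables and the four slow signals. By homogeneity, its inner weights and biases can be made at most one in absolute value, with outer weights bounded by an absolute constant $C_3$. Constant terms are produced by a unit $\sigma(1)$.

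Represent each fast variable as $B$ times the sum of $m$ identical variables, and repeat each hidden unit $m$ times. Multiply each outer weight by $\Lambda/(Bm^2)$. This reproduces the fast equations in the original time $t$. The inner weights are at most $B$, and so are the outer weights when $C_2=8\pi C_3$.

Take these copies and the slow variables as components of $x'$, and let $\Gamma$ ignore $x$. There are $O(m)$ variables and units, which fit in $\mathcal F_w$ for large $C_1$. The quantity $X$ is the sum of the $m$ components of $x$ associated with $o$. The readout $\sigma(t/T-3/4-X)$ thus has weights bounded by one. Passing it through any further layers and copying it to all outputs gives Eq. (6). ∎

### A.4. Proof of Theorem 2

**Proof:** Let $M'=\min(M-1,N)$. Give each of $u^1,\dots,u^{M'}$ mass $1/(2N)$, and put the remaining mass on $u^M$. Each of the first $M'$ inputs is unobserved with probability at least $1/2$. The nonzero response in Eq. (6) has squared norm $qT/192$.

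Draw $\xi$ uniformly and take $\Phi=F_\xi$. Given the data, each unobserved bit is uniform, so the expected squared error at its input is at least $qT/768$. The average risk is at least $M'qT/(3072N)$, and some $\xi$ satisfies Eq. (7).

For $\Phi=0$, set $\xi_i=1$ exactly at the unobserved inputs. Then $F_\xi$ has zero empirical loss and expected error at least $M'qT/(768N)$. ∎

### A.5. Proof of Lemma 3

**Proof:** Write $L=L_K$ and $t_j=j\Delta$.

*Encoder.* Following Lanthaler et al. (2023), use the linear oscillators $x_k''=-\omega_k^2x_k+u$ in $\mathbb R^p$, with $\omega_k=k\pi/T$ and $1\le k\le m$. They are realized exactly through $s=\sigma(s)-\sigma(-s)$.

The vector $2\omega_kx_k(t)/T$ is the $k$th sine coefficient of $s\mapsto u(t-s)\mathbf 1\{s\le t\}$ on $[0,T]$. The Fejér mean of this series at $s=i\Delta$ is therefore a fixed linear function $E_ix(t)$. The normalized Fejér kernel is at most $T/(2ms^2)$ on $[-T,T]$, so its mass outside $[-\Delta,\Delta]$ is at most $T/(m\Delta)$. With $m=\lceil2B_KT/(L\Delta^2)\rceil$,
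$$|E_ix(t)-u(t-i\Delta)|\le L\Delta+\frac{2B_KT}{m\Delta}\le2L\Delta\qquad(i\ge1,\ (i+1)\Delta\le t). \tag{A.2}$$

*Input cells.* For $4\le j\le n^3$, put $\varepsilon_j=Lt_j/n$. The construction of Kolmogorov and Tikhomirov (1959) gives a set $Z_j$ of at most $2^{pn}(1+B_K/\varepsilon_j)^p$ paths, each $L$-Lipschitz, that approximates $K$ within $\varepsilon_j$ on $[0,t_j]$.

To recall it, start each coordinate within $\varepsilon_j$ of $u(0)$, on a grid of spacing $2\varepsilon_j$. On each of $n$ equal intervals, move with slope $\pm L$ towards the value of $u$ at the right endpoint. The error stays at most $\varepsilon_j$ at the endpoints, and the signed error is monotone between them.

For a cell $\gamma=(j,\zeta)$ with $\zeta\in Z_j$, define
$$\pi_\gamma(x,t)=\sigma\Big(\frac{|t-t_j|}\Delta-1\Big)+\sum_{i=1}^{j-3}\sum_{l=1}^p\sigma\Big(\frac{|(E_ix)_l-\zeta_l(t_{j-i})|-\varepsilon_j}{L\Delta}-3\Big).$$
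If $t\in[t_{j-1},t_j]$ and $\zeta$ approximates $u$, then Eq. (A.2) gives $\pi_\gamma(x(t),t)=0$. Every pair $(u,t)$ with $t\ge3\Delta$ thus has a cell with zero penalty.

Conversely, suppose $\pi_\gamma(x(t),t)\le1$. Then $|t-t_j|\le2\Delta$, and Eq. (A.2) gives $|u-\zeta|\le\varepsilon_j+8L\Delta$ at $t_3,\dots,t_{j-1}$. Hence $|u-\zeta|\le\varepsilon_j+14L\Delta$ on $[0,t_j]$. By causality, inputs may be frozen after $t_j$ without changing the response at $t_j$. The values $\Phi_k[u](t)$, over all pairs with $\pi_\gamma\le1$, therefore lie in an interval within $[-1,1]$ of length at most
$$\phi(2\varepsilon_j+28L\Delta)+4D_\Phi\Delta.$$
Let $a_{\gamma k}$ be its midpoint, or zero if there are no such pairs. Denote the right-hand side of Eq. (8) by $b(t)$. Since $t_j\le t+2\Delta$, the condition $\pi_\gamma\le1$ implies $|a_{\gamma k}-\Phi_k[u](t)|\le b(t)$.

*Readout.* In the manner of McShane (1934), set
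$$\Pi_k=\min_\gamma\,(a_{\gamma k}+2\pi_\gamma).$$
A cell with zero penalty gives $\Pi_k\le\Phi_k+b(t)$. Cells with penalty at most one contribute at least $\Phi_k-b(t)$, and all other cells contribute more than $1\ge\Phi_k$. Clipping cannot increase the error, so Eq. (8) holds.

For $a\ge0$, $\sigma(|s|-a)=\sigma(s-a)+\sigma(-s-a)$. Each penalty therefore uses one hidden layer and $n^{O(1)}$ parameters, each of size $n^{O(1)}$. The minimum over the $2^{pn}n^{O(1)}$ cells is computed by a binary tree of depth $O(n)$, using $\min(a,b)=\sigma(a)-\sigma(-a)-\sigma(a-b)$. This gives the stated sizes. The architecture and its parameter bounds do not involve $\phi$ or $D_\Phi$. ∎

### A.6. Proof of Theorem 3

**Proof:** Concavity gives $\phi(as)\le a\phi(s)$ for $a\ge1$. In particular, $\mathcal R_N$ is bounded below by a positive multiple of $(\ln N)^{-2}$ for large $N$.

*Upper bound.* Use the full class from Lemma 3 with $n=\lfloor(\log_2N-\sqrt{\log_2N})/p\rfloor$. The argument of $\phi$ in Eq. (8) is $2L_K(t+16T/n^2)/n$, and
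$$\int_0^T\phi^2\Big(\frac{2L_K}n\big(t+16T/n^2\big)\Big)dt\le(1+16/n^2)^3\int_0^T\phi^2\Big(\frac{2L_Kt}n\Big)dt.$$
The term $2D_\Phi\Delta$ and the interval $[0,3\Delta]$ contribute $O(n^{-3})$ to the loss. Thus $\inf_{\mathcal F}\ell\le(1+o(1))\mathcal R_N$.

Eq. (4) gives $\mathcal C/N\le2^{-\sqrt{\log_2N}}n^{O(1)}$. Theorem 1 with $\eta=1/n$ and $\delta=1/N$ proves the probability bound. The exceptional event adds at most $4qT/N=o(\mathcal R_N)$ to the expectation.

*Lower bound.* Now take $n=\lceil(\log_2N+\sqrt{\log_2N})/p\rceil$. Consider the $2^{pn}$ paths that start at zero, have slope $\pm L_K$ in each coordinate on each of $n$ equal parts of $[0,T/2]$, and are constant afterwards. They are separated by $s=L_KT/n$. By Kolmogorov's maximal inequality, a fraction $1-O(1/n)$ of them is bounded by $B_K$. Let $\mu$ be uniform on this subset $S\subset K$, so that $N/\#S\to0$.

For independent, uniformly random subsets $S_1,\dots,S_q$ of $S$, define
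$$\Phi_k[u](t)=\psi\Big(\frac{D_\Phi(t-T/2)}{\phi(s)}\Big)\,\phi\big(\min\{s,\mathrm{dist}(u,S_k)\}\big).$$
The distance is the uniform distance on $[0,T/2]$, and is infinite for an empty set. The modulus $\phi$ is subadditive, so $\Phi$ satisfies Assumptions 1 and 3 for large $N$.

At an unobserved input, the second factor is conditionally uniform on $\{0,\phi(s)\}$. The average risk of any algorithm is therefore at least
$$(1-o(1))\frac{qT}8\phi^2\Big(\frac{pL_KT}{\log_2N}\Big).$$
By concavity,
$$\mathcal R_N\le\frac q4\phi^2\Big(\frac{pL_KT}{\log_2N}\Big)\int_0^T\max(1,2t/T)^2\,dt=\frac{5qT}{12}\phi^2\Big(\frac{pL_KT}{\log_2N}\Big).$$
The ratio of the two constants is $3/10$. ∎

### A.7. Proof of Lemma 4

**Proof:** Part (a) adapts the sampling argument of Barron (1993) to control the Lipschitz constant as well. Part (b) uses discrepancy as in Ma et al. (2022). Related entropy bounds appear in Petersen and Voigtlaender (2021).

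(a) Let $A=\int|\omega|_1\,d|\nu|\le V/R$. The case $A=0$ is trivial. Otherwise, draw $\omega$ from $|\omega|_1\,d|\nu|/A$, let $\theta$ be the phase of $\nu$ at $\omega$, and put $\hat\omega=\omega/|\omega|_1$. Then
$$f(z)=f(0)+A\,\mathbb E\,\varphi(\hat\omega\cdot z),\qquad\varphi(s)=\frac{\cos(|\omega|_1s+\theta)-\cos\theta}{|\omega|_1}.$$
Draw $b$ uniformly from $[-R,R]$, independently of $\omega$. Draw $\xi\in\{\pm1\}$ with conditional mean $\varphi'(b)\in[-1,1]$. Integrating $\varphi'$ from $-R$ gives, on the cube,
$$f(z)=a_0+2RA\,\mathbb E\big[\xi\,\mathbf 1\{\hat\omega\cdot z\ge b\}\big],\qquad|a_0|\le V.$$

The events $\{\hat\omega\cdot z-b\ge s,\ \xi=\pm1\}$ and $\{0\le\hat\omega\cdot z-b\le s\}$, indexed by $z$, $s$ and the sign, have VC dimension $O(d)$. By (F4), some sample of size $m$ matches all their probabilities within $\varepsilon=C\sqrt{d/m}$. Set $\Delta=2R\varepsilon$ and
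$$f_m(z)=a_0+\frac{2RA}m\sum_{k=1}^m\xi_k\,\psi\Big(\frac{\hat\omega_k\cdot z-b_k}\Delta\Big).$$
Each ramp is an average of steps with $s\in[0,\Delta]$. Moreover, $\mathbb P(0\le\hat\omega\cdot z-b\le\Delta)\le\varepsilon$. Hence $|f_m-f|\le2RA(2\varepsilon+\varepsilon)\le6V\varepsilon$.

At any $z$, at most $2\varepsilon m$ ramps fail to be locally constant. The Lipschitz constant of $f_m$ is thus at most $4RA\varepsilon/\Delta\le2V/R$. Its absolute coefficients sum to at most $3V$, so $f_m\in\mathcal A_m$.

(b) Averaging steps again writes each $f\in\bigcup_m\mathcal A_m$ as $3V\,\mathbb E[\xi\mathbf 1_H]$ on the cube, for a random sign $\xi$ and closed halfspace $H$. Constants use a halfspace containing the cube, and unused mass is placed on one that misses it.

Take an $R\varepsilon$-net $\mathcal Z$ of the cube with at most $(2/\varepsilon)^d$ points. On $\mathcal Z$, the law of $(\xi,H)$ can be taken to have finite support. Consider the sets $\{(\xi,H):\xi=\pm1,\ z\in H\}$, indexed by $z$ and the sign. They have VC dimension $O(d)$. They also have $O_d(n^d)$ traces on $n$ elements, by the bound on the number of faces of a hyperplane arrangement.

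By (F4) and (F5), $f$ is within $6V\varepsilon$ on $\mathcal Z$ of $3V$ times an average of at most $k(\varepsilon)$ signed halfspace indicators. Halfspaces have at most $(\#\mathcal Z+1)^{d+1}$ traces on $\mathcal Z$. The logarithm of the number of such averages is therefore at most $Cd^2k(\varepsilon)\ln(2/\varepsilon)$.

Two functions assigned the same average differ by at most $12V\varepsilon$ on $\mathcal Z$. By the Lipschitz constraint, they differ by at most $16V\varepsilon$ on the cube. ∎

### A.8. Proof of Lemma 5

**Proof:** (a) Let $z$ be the state generated by $\Gamma$ and $\mathbf e$. Let $t_*$ be its first exit time from the open cube, or $T$ if it does not exit. Put
$$\tilde{\mathbf e}(t)=\mathbf e(t)+(\Gamma-\tilde\Gamma)\big(z(\min(t,t_*)),u(t)\big).$$
Then $\|\tilde{\mathbf e}\|_\infty\le\|\mathbf e\|_\infty+\varepsilon$, and $\tilde\Gamma$ with $\tilde{\mathbf e}$ generates the same state up to $t_*$. Either both states exit, or they coincide throughout and the two values of $E$ differ by at most $\varepsilon/2$. Taking suprema and using symmetry gives the bound $(\lambda+1/2)\varepsilon\le2\lambda\varepsilon$.

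A change of input can be absorbed into the disturbance in the same way. Since $\Gamma$ is Lipschitz and $\Phi$ is continuous, the residual is continuous in $u$.

(b) The argument is the flow comparison used by Hanson and Raginsky (2020) and Huang et al. (2025). Let $z(t;s,\zeta)$ be the undisturbed flow of the target, and let $z_{\mathbf e}$ be its disturbed state. Suppose $z_{\mathbf e}$ lies in the interior of $\Omega$ on $[0,t)$. The curve $Y(s)=z(t;s,z_{\mathbf e}(s))$ is Lipschitz and joins $z_0(t)$ to $z_{\mathbf e}(t)$.

Fix $s<t$ and $0<\tau<t-s$. For small $\iota>0$, the points $z_{\mathbf e}(s+\iota)$ and $z(s+\iota;s,z_{\mathbf e}(s))$ lie in $\Omega$, at Euclidean distance at most $\iota\sqrt r\|\mathbf e\|_\infty+o(\iota)$. Wherever $Y'$ exists, stability gives
$$|Y'(s)|\le\sqrt r\,\|\mathbf e\|_\infty\,\partial_1\beta(0^+,\tau).$$
The last factor is monotone in $\tau$, hence continuous almost everywhere. Letting $\tau\uparrow t-s$ and integrating yields
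$$|z_{\mathbf e}(t)-z_0(t)|\le\sqrt rB_\beta\|\mathbf e\|_\infty.$$

If the right-hand side is less than $\alpha$, the disturbed state never reaches the boundary of $\Omega$. Since $h$ is $V/R$-Lipschitz on the cube, $E_{\mathbf e}\le\lambda_*\|\mathbf e\|_\infty$. Otherwise, $E_{\mathbf e}\le1\le\lambda_*\|\mathbf e\|_\infty$. In both cases $E_{\mathbf e}-\lambda\|\mathbf e\|_\infty\le0$, so the residual is zero. ∎

### A.9. Proof of Theorem 4

**Proof:** (a) The estimate is an optimistic rate in the sense of Srebro et al. (2010). Treating each error level separately avoids logarithmic factors.

Put $J=\lceil\log_2(2N)\rceil$, $\gamma_j=2^{-j}$ and $\varepsilon_j=\gamma_j/(64\lambda V)$ for $1\le j\le J$. By Lemmas 4(b) and 5(a), $\bigcup_m\mathcal G_m$ splits into at most $e^{H_j}$ parts, within which residuals differ uniformly by at most $\gamma_j/2$. Here
$$H_j=C(r+q)d^2k(\varepsilon_j)\ln(2/\varepsilon_j).$$
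For each part, let $A$ be the union of the sets $\{\varrho_F>\gamma_j\}$ over its members. This set is open in $K$, and every member satisfies
$$\{\varrho_F>\gamma_j\}\subset A\subset\{\varrho_F>\gamma_j/2\}.$$

The multiplicative Chernoff bound gives $\mu(A)\le2\mu_N(A)+8x/N$ with probability at least $1-e^{-x}$. Take $x=H_j+j+\ln(1/\delta)$, and apply a union bound over all parts and levels. The total failure probability is less than $\delta$.

For $\varrho\in[0,1]$,
$$\varrho^2\le\gamma_J^2+4\sum_{j=1}^J\gamma_j^2\mathbf 1\{\varrho>\gamma_j\},\qquad\sum_{j=1}^J\gamma_j^2\mathbf 1\{\varrho>\gamma_j/2\}\le\frac{16}3\varrho^2.$$
Hence, simultaneously for all $F$,
$$\mu\varrho_F^2\le\frac{128}3\mu_N\varrho_F^2+\frac1N+\frac{32}N\sum_{j=1}^J\gamma_j^2\Big(H_j+j+\ln\frac1\delta\Big).$$

The first bound on $k(\varepsilon)$ gives
$$\sum_j\gamma_j^2H_j\le C(r+q)\lambda^2V^2d^3\ln^2(2\lambda VN).$$
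The second gives
$$\sum_j\gamma_j^2H_j\le C_d(r+q)\lambda^2V^2\sum_j\varepsilon_j^{2/(d+1)}\ln^3(2/\varepsilon_j)\le C_d(r+q)\lambda^2V^2,$$
because the $\varepsilon_j\le1$ decrease geometrically. Finally, taking $\mathbf e=0$ in Eq. (10) shows that $\ell(F)\le4qT\,\mu\varrho_F^2$. This proves Eq. (11).

(b) By Lemmas 4(a) and 5, some $F\in\mathcal G_m$ has $\varrho_F\le C\lambda V\sqrt{d/m}$ on all of $K$. Thus $\tilde\ell_N(\hat F)\le CqT\lambda^2V^2d/m+qT/N$, and Eq. (12) follows from Eq. (11).

(c) Take $p=q=r=1$ and
$$\hat x''=-2\hat x'-\hat x+u,\qquad h(\hat x)=\pm\sin\hat x.$$
Let $K$ consist of the constant inputs $0$ and $1$. Assumption 4 holds with $R=2$, $\Omega=[-2,2]^2$, $\alpha=1$ and $\beta(z,t)=Cze^{-t/2}$. Smooth compactly supported extensions of $g$ and $h$ from the cube give an absolute bound $V$.

Give the input $1$ mass $1/(2N)$. With probability at least $1/2$ it is unobserved, and the two systems then produce identical data. Its responses are $\pm\sin(1-(1+t)e^{-t})$, with squared norm at least $cT$ for $T\ge1$. Averaging over the sign gives a risk of at least $cT/(4N)$. ∎

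### A.10. Proof of Corollary 1

**Proof:** As in Huang et al. (2026), couple the two laws through a common input. Then
$$W_1^2\le W_2^2\le\int_K|\Psi(\Phi[u])-\Psi(\hat F[u])|_2^2\,d\mu\le L_\Psi^2\,\ell(\hat F).\qquad∎$$
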